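\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Id}{\mathbb{I}}
\newcommand{\mran}{m_{\mathrm{ran}}}
\newcommand{\mfix}{m_{\mathrm{fix}}}
\DeclareMathOperator{\gain}{gain}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\Real}{Re}

\title{The limits of adapted variable density subsampling:\\ random signs, fixed signs and a threshold at one half}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

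\begin{abstract}
Ruetz showed that basis pursuit recovers an $S$-sparse signal with random support and random signs from about $(S+\mu)\log^3K$ rows of a unitary $K\times K$ matrix, where $\mu$ is the sum of the local coherences. He also suggested that the random signs can be dispensed with. We determine how far his result can be improved. Let $p$ be the weight vector of the support distribution and let $\beta=\sum_i(2p_i-1)_+^2$. Of the order of $(S+\mu\log K)\log K$ rows suffice for random signs, and $(S+\mu\log K+\mu\beta)\log K$ rows suffice for any fixed sign pattern. We construct orthogonal matrices for which no choice of rows does better, whether random or deterministic, as long as it is made without knowing the signs. The lower bounds assume that $7\le\mu\le S$, that $S$ and $S+\mu\beta$ lie between $K^a$ and $K^{1-a}$ for a fixed $a>0$, and that $p$ satisfies two regularity conditions, which hold for instance if all non-zero weights equal a fixed constant. So random signs can be dropped if no weight exceeds $1/2$, while above $1/2$ dropping them can make the number of measurements quadratic in $S$.
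\end{abstract}

\section{Compressed sensing}

Suppose that a device can measure the inner product of a signal $x\in\C^K$ with any of the rows $a_1,\dots,a_K$ of a unitary matrix $A_0$. We select $m$ rows, collect them in a matrix $A$, and try to recover $x$ by basis pursuit,
\begin{equation}\label{BP}
\min\|z\|_1\quad\text{subject to}\quad Az=Ax .
\end{equation}
It has been known since~\cite{crt06,do06} that $m$ can be much smaller than $K$ if $x$ has only $S\ll K$ non-zero entries. For a general matrix $A_0$ the classical answer is in terms of the sum of the local coherences,
\[
\mu(A_0):=\sum_{k=1}^K\|a_k\|_\infty^2 .
\]
If rows are drawn independently with probabilities proportional to $\|a_k\|_\infty^2$, a fixed $S$-sparse signal is recovered with high probability once
\begin{equation}\label{classical}
m\gtrsim \mu(A_0)\,S\log K ,
\end{equation}
see~\cite{cp11,pvw11,kw14}. Later work adapted the sampling density to the support of the signal, either for arbitrary signs~\cite{ahpr17,bbw19} or, with simpler conditions, for random signs~\cite{abb21}.

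Ruetz~\cite{ru22} observed that it is enough to know the distribution of the support. For a random support with weights $p_1,\dots,p_K$ and independent random signs, he gave an explicit density for which
\begin{equation}\label{ruetz}
m\gtrsim\bigl(S+\mu(A_0)\bigr)\log^3K
\end{equation}
rows suffice. The product in~\eqref{classical} has become a sum, at the cost of two logarithms and an assumption on the signs. The last remark of~\cite{ru22} suggests that the golfing scheme would give a similar result for deterministic signs. For uniformly distributed supports, matrices with entries of size $O(K^{-1/2})$ and a fixed sampling ratio, arbitrary signs are indeed known to be harmless~\cite{ch26}.

It is natural to ask how many logarithms in~\eqref{ruetz} are needed, and whether the sum survives without random signs. The lower bounds we know of do not answer this. Some concern one particular random way of choosing the rows~\cite{crt06,cp11,bl19}, so they leave room for better densities and for partly deterministic designs such as~\cite{psy26}. Others hold for every matrix but require recovery on all supports at once~\cite{fpru10}, which is the requirement that adapted sampling is meant to avoid.

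\section{Contribution}

We answer both questions with lower bounds that hold for \textbf{every} way of choosing the rows from knowledge of $A_0$ and $p$, and with upper bounds that match them. The cost of fixed signs turns out to be governed by
\[
\beta:=\sum_{i=1}^K(2p_i-1)_+^2 ,
\]
which only sees the weights above one half. Under the assumptions of Corollary~\ref{cor:sharp} on $p$ and on the range of the parameters, the number of rows needed for the worst matrix with $\mu(A_0)\le\mu$ is, up to constant factors,
\begin{align*}
&S\log K+\mu\log^2K &&\text{for random signs,}\\
&S\log K+\mu\log^2K+\mu\beta\log K &&\text{for fixed signs.}
\end{align*}
Thus two logarithms can be removed from the first term in~\eqref{ruetz} and one from the second, and no more. The suggested extension to fixed signs is true if all weights are at most $1/2$ and false in general. In an explicit example with weights $3/4$, random signs need $O(\sqrt K\log^2K)$ rows and fixed signs need at least $K/10$.

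The new results are the lower bounds and the term in $\beta$. The upper bound for random signs is essentially Theorem~3.10 of Adcock, Boyer and Brugiapaglia~\cite{abb21} combined with a Chernoff bound. To extend it to fixed signs we use the derandomisation of signs from~\cite{clmw11} and the golfing scheme~\cite{gr11,cp11}. The lower bounds use a property of random polytopes which goes back to Gluskin~\cite{gl89} and to Litvak, Pajor, Rudelson and Tomczak-Jaegermann~\cite{lprt05}, and which is known in compressed sensing as the quotient property~\cite{wo10}. We show that it can hold simultaneously for all small row submatrices of one incoherent orthogonal matrix.

Section~\ref{sec:notation} fixes the setting and Section~\ref{sec:main} states the results. Section~\ref{sec:example} contains the explicit example, and Section~\ref{sec:special} compares some special cases with earlier work. The two theorems are proved in Appendices~\ref{app:lower} and~\ref{app:upper}.

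\section{Notation and setting}\label{sec:notation}

We write $[n]=\{1,\dots,n\}$ and $t_+=\max\{t,0\}$, and $e_i$ for the canonical basis vectors. For a matrix $A$, we denote by $A_J$ the submatrix of the columns in $J$, by $A^*$ the conjugate transpose and by $\|A\|$ the operator norm. For a vector $v$, we denote by $v_J$ its restriction to $J$, padded with zeros where convenient, and by $D_v$ the diagonal matrix with diagonal $v$. Logarithms are natural. The relation $x\asymp_a y$ means that $x/y$ lies between two positive constants depending only on $a$.

If $t$ is a power of two, $H_t$ is the $t\times t$ Walsh--Hadamard matrix, with entries $\pm1$ and a first column of ones. For every $n$, the Hartley matrix $V_n$ has entries $n^{-1/2}(\cos(2\pi kj/n)+\sin(2\pi kj/n))$. It is orthogonal and its entries are at most $\sqrt{2/n}$ in modulus.

\begin{definition}[Signal model]\label{def:signal}
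A \emph{weight vector} is a vector $p\in[0,1]^K$ whose sum $S$ is a positive integer. In the \emph{Poisson model} a set $I\subseteq[K]$ contains each $i$ independently with probability $p_i$. The \emph{rejective model} is the Poisson model conditioned on $|I|=S$. Our signals are
\[
x=\sum_{i\in I}c_i\sigma_ie_i ,
\]
where $I$ follows the rejective model, the magnitudes $c_i>0$ are arbitrary and $|\sigma_i|=1$. We speak of \emph{random signs} if $\sigma$ is a Rademacher sequence independent of $I$, as in~\cite{ru22}, and of \emph{fixed signs} if $\sigma$ is a deterministic vector. Recovery \emph{succeeds} if $x$ is the unique solution of~\eqref{BP} for all choices of the magnitudes. We set
\[
q_i:=(2p_i-1)_+ ,\qquad \beta:=\|q\|_2^2 .
\]
\end{definition}

\begin{definition}[Masks and sample complexity]
A \emph{mask of size $m$} is a random set $\Omega\subseteq[K]$ with $|\Omega|\le m$ that is independent of the signal. The matrix $A$ consists of the rows of $A_0$ in $\Omega$. The law of $\Omega$ is arbitrary and may depend on $A_0$ and $p$.

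Let $\mran(A_0,p)$ be the smallest size of a mask for which recovery with random signs succeeds with probability at least $1/2$. Let $\mfix(A_0,p)$ be the smallest size of a mask for which, for each fixed $\sigma\in\{\pm1\}^K$, recovery succeeds with probability at least $1/2$. Finally, $\mran(\mu,p)$ and $\mfix(\mu,p)$ are the maxima of these numbers over all unitary $A_0$ with $\mu(A_0)\le\mu$.
\end{definition}

Averaging over the signs shows that $\mran\le\mfix$. We will pass between the two support models with the following lemma.

\begin{lemma}[Poissonisation,~\cite{rs21}]\label{lem:poisson}
If an event is increasing in $I$, or decreasing in $I$, then its probability in the rejective model is at most twice its probability in the Poisson model.
\end{lemma}

The increasing case is Lemma~7 in the arXiv version of~\cite{rs21}. The decreasing case follows by applying it to $I^c$ and the weights $1-p_i$.

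\section{Main results}\label{sec:main}

We begin with the lower bounds.

\begin{theorem}\label{thm:lower}
For every $a\in(0,1/2)$ there are $c_a>0$ and $K_a$ such that the following holds whenever $K\ge K_a$, $K^a\le S\le K^{1-a}$ and $7\le\mu\le S$.
\begin{enumerate}
\item[(a)] For every weight vector $p$ with at least $aS$ entries of size at least $a$,
\[
\mran(\mu,p)\ge c_a\,(S+\mu\log K)\log K .
\]
\item[(b)] For every weight vector $p$ with $\max\{\log K,\ \mu\|q\|_\infty^2\}\le\beta\le K^{1-a}/\mu$,
\[
\mfix(\mu,p)\ge c_a\,\mu\beta\log K .
\]
\end{enumerate}
The matrices that prove these bounds are real.
\end{theorem}

The upper bound needs no assumption on $p$ and also covers blocks of measurements. Partition the rows of $A_0$ into blocks $B_1,\dots,B_M$, let $\pi$ be a positive probability vector on $[M]$, draw $j_1,\dots,j_m$ independently from $\pi$ and put
\[
A=\frac1{\sqrt m}\Bigl(\pi_{j_\ell}^{-1/2}B_{j_\ell}\Bigr)_{\ell\le m},\qquad
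\Lambda:=\max_k\frac{\|B_kD_pB_k^*\|}{\pi_k},\qquad
\kappa:=\max_{k,j}\frac{\|B_ke_j\|_2^2}{\pi_k}.
\]
With $L=\log(K/\varepsilon)$, the main theorem of~\cite{ru22} gives recovery with probability $1-\varepsilon$ for random signs if $m\gtrsim\Lambda L^2+\kappa L^3$.

\begin{theorem}\label{thm:upper}
There is an absolute constant $C$ with the following property. Let $K\ge2$, $0<\varepsilon\le1/2$ and $L=\log(K/\varepsilon)$. Let $p$ be any weight vector and $\sigma\in\C^K$ any fixed vector with $|\sigma_i|=1$. If
\[
m\ge C\,(\Lambda+\kappa L+\kappa\beta)\,L ,
\]
then recovery succeeds with probability at least $1-\varepsilon$. For random signs the same holds without the term $\kappa\beta$.
\end{theorem}

For isolated measurements the two theorems meet.

\begin{corollary}\label{cor:sharp}
Let $a\in(0,1/2)$ and $K\ge K_a$. Assume that $7\le\mu\le S$, $K^a\le S$ and $S+\mu\beta\le K^{1-a}$, and that the weight vector $p$ satisfies
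\begin{equation}\label{regular}
\#\{i:p_i\ge a\}\ge aS\qquad\text{and}\qquad\beta\ge\mu\|q\|_\infty^2 .
\end{equation}
Then
\[
\mran(\mu,p)\asymp_a(S+\mu\log K)\log K,\qquad
\mfix(\mu,p)\asymp_a(S+\mu\log K+\mu\beta)\log K .
\]
Both orders are attained, with success probability at least $1-1/K$, by drawing rows independently from
\begin{equation}\label{density}
\pi_k=\frac12\left(\frac{a_kD_pa_k^*}{S}+\frac{\|a_k\|_\infty^2}{\mu(A_0)}\right).
\end{equation}
\end{corollary}

\begin{proof}
Since $A_0$ is unitary, $\sum_ka_kD_pa_k^*=S$. So~\eqref{density} is a probability vector, and it has $\Lambda\le2S$ and $\kappa\le2\mu$. Theorem~\ref{thm:upper} with $\varepsilon=1/K$ gives the upper bounds, because rescaling or repeating rows does not change~\eqref{BP}. The lower bounds follow from Theorem~\ref{thm:lower} and $\mfix\ge\mran$. Part~(b) is not needed if $\beta<\log K$, since then $\mu\beta<\mu\log K$.
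\end{proof}

\begin{remark}
The first condition in~\eqref{regular} says that a fixed share of the support comes from indices of non-negligible weight. The second says that $q$ is not concentrated on fewer than $\mu$ indices. It holds if $q=0$, if $\beta\ge\mu$, and if all non-zero weights are equal. The density~\eqref{density} is built from the same two terms as the density of~\cite{ru22}, but normalises them separately.
\end{remark}

\section{An explicit example}\label{sec:example}

All our lower bounds come from one observation. For a support $I$, real signs $\sigma$ and $u\in\R^K$, let
\[
\gain(u):=\sum_{i\in I}\sigma_iu_i-\sum_{i\notin I}|u_i| .
\]

\begin{lemma}\label{lem:descent}
If $u\ne z$ are real vectors with $Au=Az$ and $\|z\|_1\le\gain(u)$, then no signal with support $I$ and signs $\sigma$ is the unique solution of~\eqref{BP}.
\end{lemma}

\begin{proof}
For small $\tau>0$ we have $\|x-\tau u\|_1=\|x\|_1-\tau\gain(u)$. So $x-\tau u+\tau z$ differs from $x$, has the same measurements, and has $\ell_1$-norm at most $\|x\|_1$.
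\end{proof}

If $u$ has the signs $\sigma$, then index $i$ contributes $|u_i|$ to the gain when $i\in I$ and $-|u_i|$ otherwise. In the Poisson model its mean contribution is $(2p_i-1)|u_i|$, and this is the source of the threshold at one half. We now build a matrix with $d$ groups of rows and $d$ sign patterns, each of which is seen by only one group. A mask that does not know the pattern has to sample most groups well.

\begin{proposition}\label{prop:example}
Let $d,N\ge2$ be powers of two, $K=dN$ and $d/2<S\le d$. Let $f_1,\dots,f_N$ be the columns of $H_N/\sqrt N$ and set
\[
A_0=\Bigl(\ d^{-1/2}H_d\otimes f_1\ \Big|\ \Id_d\otimes(f_2,\dots,f_N)\ \Bigr).
\]
Let $p_i=S/d$ for $i\le d$ and $p_i=0$ otherwise. Then $A_0$ is orthogonal, $\mu(A_0)=d$ and $\beta=(2S-d)^2/d$. For every mask of size $m$ there are fixed signs for which
\[
\P(\text{recovery succeeds})\le\frac{m}{\mu(A_0)\,\beta}+\frac mK .
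\]
\end{proposition}

\begin{proof}
The first three claims are immediate from the definitions. For $r\in[d]$ let $u^r\in\R^K$ be the $r$-th row of $H_d$ followed by zeros, and let $\sigma^r$ be a sign vector that agrees with $u^r$ on $[d]$. Then $A_0u^r=\sqrt d\,e_r\otimes f_1$. For the signs $\sigma^r$ and every possible support, $\gain(u^r)=2S-d=\sqrt{d\beta}$.

Fix $\Omega$, let $\Omega_r\subseteq[N]$ be its part in the $r$-th group of $N$ rows, and let $n=|\Omega_r|$. Suppose that $n(1/\beta+1/N)\le1$, so that $n<N$. Let $y\in\R^N$ equal $N^{-1/2}$ on $\Omega_r$ and $-N^{-1/2}n/(N-n)$ elsewhere. Then $y$ agrees with $f_1$ on $\Omega_r$, is orthogonal to $f_1$, and has $\|y\|_2^2=n/(N-n)$. Hence $\sqrt d\,e_r\otimes y=A_0z$ for a vector $z$ supported on the columns $e_r\otimes f_j$ with $j\ge2$. It satisfies $Az=Au^r$ and, by Cauchy--Schwarz,
\[
\|z\|_1^2\le\frac{dNn}{N-n}\le d\beta .
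\]
By Lemma~\ref{lem:descent} recovery fails for $\sigma^r$. In all cases the indicator of success for $\sigma^r$ is therefore at most $|\Omega_r|(1/\beta+1/N)$. Averaging over $\Omega$ and $r$ proves the claim.
\end{proof}

Take $N=d=\sqrt K\ge4$ and weights $3/4$. The bound becomes $5m/K$, so $\mfix(A_0,p)\ge K/10$, although $S+\mu(A_0)\le2\sqrt K$. Hence no bound of the form $(S+\mu(A_0))\log^CK$ holds for fixed signs, whatever density is used. By Theorem~\ref{thm:upper}, $O(\sqrt K\log^2K)$ rows of the same matrix suffice if we either make the signs random or lower the weights from $3/4$ to $1/2$. The zero weights are not essential, since the rejective model depends continuously on $p$.

\section{Special cases}\label{sec:special}

In the first two subsections the parameters are in the range of Corollary~\ref{cor:sharp}.

\subsection{Constant weights}
Let $p_i=\theta\in[a,1]$ on a set of $S/\theta$ indices and $p_i=0$ elsewhere. Then~\eqref{regular} holds and
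\[
\mfix(\mu,p)\asymp_a\bigl(S+\mu\log K+(2\theta-1)_+^2\,\mu S\bigr)\log K .
\]
For $\mu=S$ this is of order $S\log^2K$ as long as $\theta\le1/2+O(\sqrt{\log K/S})$. For any fixed $\theta>1/2$ it is of order $S^2\log K$. With random signs the order is $S\log^2K$ throughout.

\subsection{Known support}
For $\theta=1$ the support is deterministic and $\mfix(\mu,p)\asymp_a\mu S\log K$. So for the worst matrix the classical bound~\eqref{classical} cannot be improved by any mask, not even by one designed for the true support.

For random signs and $\mu=S$ we obtain $\mran(\mu,p)\asymp_aS\log^2K$, while the density~\eqref{density} satisfies $\|(a_k)_{I\cup\{j\}}\|_2^2\le4S\pi_k$ for all $k$ and $j$. Hence both logarithms in the oracle-type bound of~\cite[Theorem~3.8]{abb21} are necessary.

\subsection{Small weights}
If all weights are at most $1/2$, then $\beta=0$ and Theorem~\ref{thm:upper} gives the same guarantee for fixed signs as for random signs. More generally, the conditions of~\cite{ru22} suffice for fixed signs, up to a constant, whenever $\beta\le L^2$. This includes blocks of measurements.

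\subsection{Leaving the likely indices unpenalised}
The term $\kappa\beta$ is a property of the decoder~\eqref{BP}. Let $T=\{i:p_i>1/2\}$ and minimise $\|z_{T^c}\|_1$ instead of $\|z\|_1$, as proposed for partially known supports in~\cite{vl10}. Then $m\ge C(\Lambda+\kappa L)L$ suffices for any fixed signs and any $p$; see Remark~\ref{rem:modified}.

\section{Discussion}

For the weights and parameters of Corollary~\ref{cor:sharp}, we have determined the worst-case number of measurements in adapted subsampling up to constants. In this sense independent sampling from~\eqref{density} is optimal among all masks. For basis pursuit, passing from the product $\mu S$ to a sum needs randomness in the signs or enough randomness in the support. Indices that are more often active than not do not provide enough.

The lower bounds concern the worst matrix with a given $\mu$, and they say nothing about a particular transform such as Fourier--wavelet sampling. They do not cover masks that depend on the signs or on earlier measurements. We have not determined the exact order for $\mu>S$, or for weights that violate~\eqref{regular}, such as $p_i=S/K$. Theorem~\ref{thm:upper} still applies in these cases.

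\appendix

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Proposition~\ref{prop:example} misses a logarithm. To gain it we replace $H_N/\sqrt N$ by a matrix whose columns reproduce any vector cheaply on any small set of rows. We need three lemmas. We repeatedly use Hoeffding's inequality, which for a Rademacher vector $g$ and real $y$ reads $\P(|\langle y,g\rangle|>\tau)\le2\exp(-\tau^2/(2\|y\|_2^2))$.

The first lemma adapts the small-ball and net argument of~\cite{lprt05} to vectors that are exactly orthonormal.

\begin{lemma}\label{lem:quotient}
Fix $\gamma\in(0,1/2)$, let $N$ be large enough in terms of $\gamma$, and let $w=\lceil N^{1-\gamma/2}\rceil$. There are orthonormal vectors $f_1,\dots,f_{2w}\in\R^N$ with $\|f_j\|_\infty\le2/\sqrt N$ and the following property. For every $\Omega\subseteq[N]$ with $|\Omega|\le N^{1-\gamma}$ and every $b\in\R^N$ there is $z\in\R^w$ such that $\sum_{j\le w}z_jf_j$ agrees with $b$ on $\Omega$ and
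\[
\|z\|_1\le C_\gamma\sqrt N\left(\|b_\Omega\|_\infty+\frac{\|b_\Omega\|_2}{\sqrt{\log N}}\right).
\]
\end{lemma}

\begin{proof}
Let $\ell=\lfloor(\gamma/12)\log N\rfloor\ge1$ and
\[
\mathcal B=\{b\in\R^N:\|b\|_\infty\le1,\ \|b\|_2\le\sqrt\ell\},\qquad\|y\|_*=\max_{b\in\mathcal B}\langle y,b\rangle .
\]
Note that $\|y\|_*\ge\|y\|_2$.

\emph{A lower tail bound.} We first show that a Rademacher vector $g$ satisfies
\begin{equation}\label{smallball}
\P\bigl(\langle y,g\rangle\ge\|y\|_*/3\bigr)\ge e^{-3\ell}\ge N^{-\gamma/4}.
\end{equation}
The argument is that of Montgomery-Smith~\cite{ms90}. Let $b\in\mathcal B$ attain $\|y\|_*$. Go through the coordinates and close a group as soon as the sum of the $b_k^2$ in it reaches $1$. If $b$ vanishes on the coordinates left over at the end, add them to the last group, and otherwise let them form one more group. This partitions $[N]$ into at most $\ell$ groups $G$ with $\|b_G\|_2^2\le2$, so $\|y\|_*\le\sqrt2\sum_G\|y_G\|_2$. By the Paley--Zygmund inequality and symmetry, $\langle y_G,g_G\rangle\ge\|y_G\|_2/2$ has probability at least $3/32>e^{-3}$. These events are independent, which gives~\eqref{smallball}.

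\emph{The construction.} Suppose that $f_1,\dots,f_{j-1}$ have been chosen, and let $P$ be the orthogonal projection onto their span. Then $\|Pe_k\|_2^2\le8w/N$ for all $k$, so a fresh Rademacher vector $g$ satisfies
\begin{equation}\label{admissible}
\P(\|Pg\|_\infty>1/4)\le2Ne^{-N/(256w)} .
\end{equation}
Draw $g$ conditioned on $\|Pg\|_\infty\le1/4$ and set $f_j=(g-Pg)/\|g-Pg\|_2$. The entries of $g-Pg$ have modulus between $3/4$ and $5/4$, so $\|f_j\|_\infty\le2/\sqrt N$. Also $\|g-Pg\|_2\le\sqrt N$.

\emph{One direction.} Fix $y$ with $\|y\|_*=1$ and call step $j$ good if $\sqrt N|\langle y,f_j\rangle|\ge1/6$. Let $j\le w$ and condition on a past without a good step. Then $\|Py\|_2^2\le w/(36N)$, so for an unconditioned $g$,
\begin{equation}\label{past}
\P(|\langle Py,g\rangle|>1/6)\le2e^{-N/(2w)} .
\end{equation}
Step $j$ is good if the event in~\eqref{smallball} occurs and those in~\eqref{admissible} and~\eqref{past} do not. For large $N$ this has probability at least $N^{-\gamma/4}/2$, and conditioning on $\|Pg\|_\infty\le1/4$ only increases it. So the probability that none of the first $w$ steps is good is at most $\exp(-N^{1-3\gamma/4}/2)$.

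\emph{All directions.} Let $n=\lfloor N^{1-\gamma}\rfloor$. For every set of $n$ coordinates take a $1/(12\sqrt N)$-net of the unit sphere of $\|\cdot\|_*$ on those coordinates. Together these nets have at most $N^n(1+24\sqrt N)^n=\exp(O(N^{1-\gamma}\log N))$ points. By a union bound there is an outcome in which every net point has a good step $j\le w$. Since $|\langle y-y',f_j\rangle|\le\|y-y'\|_*$, for this outcome
\[
\|y\|_*\le12\sqrt N\max_{j\le w}|\langle y,f_j\rangle|
\]
for all $y$ with at most $n$ non-zero entries. For $|\Omega|\le n$ this compares the support functions of two convex sets in $\R^\Omega$. It shows that the restriction of $\mathcal B$ to $\Omega$ lies in $12\sqrt N\operatorname{conv}\{\pm(f_j)_\Omega:j\le w\}$. The claim follows on dividing $b_\Omega$ by $\max\{\|b_\Omega\|_\infty,\|b_\Omega\|_2/\sqrt\ell\}$.
\end{proof}

Next we complete these vectors to an orthogonal matrix without losing incoherence.

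\begin{lemma}\label{lem:completion}
For large $N$, the vectors of Lemma~\ref{lem:quotient} are the first $2w$ columns of an orthogonal matrix $F=(f_1,\dots,f_N)$ with $\mu(F)\le5$.
\end{lemma}

\begin{proof}
Let $n=2w$, $Q=(f_1,\dots,f_n)$ and $E=(e_1,\dots,e_n)$. Take a singular value decomposition $Q^*E=U_1\Sigma U_2^*$ and put $X=-EU_2U_1^*$. The columns of $X$ are an orthonormal basis of the range of $E$, and $W:=-Q^*X=U_1\Sigma U_1^*$ is positive semidefinite. For $Y=X-Q$ we have $Y^*Y=2(\Id+W)$ and $Y^*X=\Id+W$. So the reflection
\[
U=\Id-2Y(Y^*Y)^{-1}Y^*
\]
maps $X$ to $Q$. For $k>n$ the $k$-th row of $Y$ is that of $-Q$, which has norm at most $2\sqrt{n/N}$. Since $Y^*Y\succeq2\Id$, the $k$-th row of $U-\Id$ then has norm at most $\sqrt{8n/N}$.

Let $Z$ be the $N\times(N-n)$ matrix with $n$ zero rows on top of $D_gV_{N-n}$, where $g$ is a Rademacher vector. Its entries are at most $3/(2\sqrt N)$ in modulus for large $N$. The matrix $F=U(X\,|\,Z)=(Q\,|\,UZ)$ is orthogonal. By Hoeffding's inequality,
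\begin{align*}
\P\bigl(|(UZ)_{kj}|>4\sqrt{\log N/N}\bigr)&\le2N^{-3}&&\text{for }k\le n,\\
\P\bigl(|((U-\Id)Z)_{kj}|>1/(2\sqrt N)\bigr)&\le2e^{-N/(144n)}&&\text{for }k>n .
\end{align*}
There are at most $N^2$ entries, so for some $g$ none of these events occurs. Then the rows $k>n$ of $F$ have entries at most $2/\sqrt N$ in modulus, and $\mu(F)\le4+16n\log N/N\le5$.
\end{proof}

\paragraph{The matrices.} From now on $\gamma=a/2$ and $K$ is large in terms of $a$. Let $t\le d\le\mu/7$ be powers of two and $N=\lfloor K/d\rfloor$. Since $d\le K^{1-a}$, we have
\begin{equation}\label{sizes}
\log N\ge\frac a2\log K,\qquad dw\ge dN^{1-\gamma}\ge\frac12K^{1-a/2}\ge10K^{1-a}\log^2K .
\end{equation}
Let $F$ be as in Lemma~\ref{lem:completion} and $O=\Id_{d/t}\otimes t^{-1/2}H_t$. Consider the orthogonal matrix of order $dN$ whose columns are, for $g\in[d]$,
\begin{align*}
&(Oe_g)\otimes f_{w+j},\quad j\in[w]&&\text{(the \emph{mixed} column $(g,j)$)},\\
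&e_g\otimes f_j,\quad j\le w\text{ or }j>2w&&\text{(the \emph{local} columns)}.
\end{align*}
We let $A_0$ be its direct sum with $V_{K-dN}$, with the columns in an order that we will choose according to $p$. Mixing does not increase the largest entry of a row, so $\mu(A_0)\le5d+2\le\mu$.

The first $dN$ rows form $d$ \emph{bands} of $N$ rows. For a set of rows $\Omega$, we write $\Omega_r\subseteq[N]$ for its part in band $r$. The diagonal blocks of $O$ split $[d]$ into $d/t$ \emph{cells} of size $t$. The vector $h^r=\sqrt t\,O^*e_r$ has entries $\pm1$ on the cell of $r$ and vanishes elsewhere. For $\alpha\in\R^w$ let $u(r,\alpha)\in\R^K$ have the entry $\alpha_jh^r_g$ at the mixed column $(g,j)$ and zeros at all other columns. Then
\begin{equation}\label{image}
A_0\,u(r,\alpha)=e_r\otimes\sqrt t\sum_{j\le w}\alpha_jf_{w+j},
\end{equation}
so this vector is seen by band $r$ only. Let $\cost(u)$ be the least $\ell_1$-norm of a vector $z$ supported on the local columns with $Az=Au$. By Lemma~\ref{lem:descent}, recovery fails as soon as some $u=u(r,\alpha)$ has $\cost(u)<\gain(u)$.

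\begin{lemma}\label{lem:cost}
Let $G\ge\log K$ and $0<\delta\le1$. Suppose that $t\|\alpha\|_2^2\le G$ and $|\Omega_r|\le\min\{\delta G\log K,N^{1-\gamma}\}$. If $\eta\in\{\pm1\}^w$ is a Rademacher vector, then
\[
\P\bigl(\cost(u(r,D_\eta\alpha))\le C_a\delta^{1/4}G\bigr)\ge9/10 .
\]
\end{lemma}

\begin{proof}
Let $n=|\Omega_r|$ and $b=\sqrt t\sum_j\eta_j\alpha_jf_{w+j}$. Each entry has $\E b_k^2\le4G/N$ and $\E b_k^4\le48G^2/N^2$. Hence $\E\|b_{\Omega_r}\|_2\le2\sqrt{nG/N}$ and $\E\|b_{\Omega_r}\|_\infty\le(48n)^{1/4}\sqrt{G/N}$. By~\eqref{image}, Lemma~\ref{lem:quotient} and~\eqref{sizes}, the expected cost is at most a constant depending on $a$ times
\[
\sqrt G\,\bigl(n^{1/4}+\sqrt{n/\log K}\bigr)\le2\delta^{1/4}G .
\]
Markov's inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We treat the three terms separately. For each we choose $d$, $t$, the order of the columns and a law for $\sigma$. We then show that for every deterministic $\Omega$ with $|\Omega|\le m$, recovery succeeds with probability at most $1/4$. By averaging, the same holds for every mask of size $m$. Below, $c>0$ is small enough in terms of $a$.

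Call a band \emph{poor} if $|\Omega_r|\le10m/d$. At least $9d/10$ bands are poor. In all three cases $m\le K^{1-a}\log^2K$, so by~\eqref{sizes} a poor band has $|\Omega_r|\le N^{1-\gamma}$.

\emph{The term $S\log K$.} Let $m\le cS\log K$ and let the signs be random. Take $d=t=1$. Choose a set $T$ of $s=\lceil aS\rceil$ indices of weight at least $a$ and assign mixed columns to them, which is possible by~\eqref{sizes}. Let $u$ equal $\sigma$ on $I\cap T$ and zero elsewhere, so that $\gain(u)=|I\cap T|$. By Hoeffding's inequality and Lemma~\ref{lem:poisson},
\[
\P\bigl(\gain(u)\le a^2S/2\bigr)\le2e^{-a^2s/2}.
\]
Given $I$, Lemma~\ref{lem:cost} with $G=S$ and $\delta=c$ shows that $\cost(u)\le C_ac^{1/4}S<a^2S/2$ with probability at least $9/10$. So recovery succeeds with probability at most $1/4$.

\emph{The term $\mu\log^2K$.} In view of the first term we may assume $\mu\ge S/\log K$. Let $m\le c\mu\log^2K$ and let the signs be random. Let $d$ be the largest power of two with $d\le a\mu/7$, so $d>a\mu/14\ge K^{a/2}$. Let $t$ be the largest power of two with $(2/a)^t\le\sqrt d$. Then
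\[
\frac{a\log K}{8\log(2/a)}\le t\le\log d .
\]
Assign the mixed columns $(g,1)$, $g\in[d]$, to $d$ indices of weight at least $a$, and identify these indices with $[d]$.

For a poor band $r$ let $u^r=u(r,e_1)$. We apply Lemma~\ref{lem:cost} with $G=\log K$ and $\delta=140c/a$. The vectors $u^r$ and $-u^r$ have the same cost, so the conclusion holds deterministically:
\[
\cost(u^r)\le C_a(140c/a)^{1/4}\log K<t .
\]
At least $d/(2t)$ cells contain the index of a poor band. In each of them choose one such index $r$, and say that the cell is hit if it is contained in $I$ and $\sigma$ agrees with $h^r$ on it. If a cell is hit, then $\gain(u^r)=t$ and recovery fails.

In the Poisson model these cells are hit independently, each with probability at least $(a/2)^t\ge d^{-1/2}$. For each $\sigma$, the event that no cell is hit is decreasing in $I$. By Lemma~\ref{lem:poisson}, recovery therefore succeeds with probability at most $2\exp(-\sqrt d/(2t))\le1/4$. Together with the first term this proves~(a).

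\emph{The term $\mu\beta\log K$.} Let $m\le c\mu\beta\log K$. Let $d=t$ be the largest power of two with $d\le\mu/7$, so $d>\mu/14$. Order the indices so that $q_1\ge q_2\ge\cdots$, and let $s\le2S$ be the number of positive $q_i$. For $g\in[d]$ and $j\le s/d$, assign the mixed column $(g,j)$ to the index $(j-1)d+g$. This is possible by~\eqref{sizes}. Put $\alpha_j=q_{jd}$ for $j\le s/d$, put $\alpha_j=0$ otherwise, and let $\beta'=d\|\alpha\|_2^2$. Since $q$ is non-increasing and $\beta\ge\mu\|q\|_\infty^2$,
\[
\beta\ge\beta'\ge\sum_{i\ge d}q_i^2\ge\beta-d\|q\|_\infty^2\ge\frac67\beta .
\]

Draw $r$ uniformly from $[d]$ and an independent Rademacher vector $\eta$. Let $\sigma$ equal $\eta_jh^r_g$ at the mixed column $(g,j)$ and $1$ at all other columns. Set $u=u(r,D_\eta\alpha)$. This vector has the signs $\sigma$, so
\[
\gain(u)=\sum_i|u_i|\,(2\cdot\mathbf 1_{\{i\in I\}}-1).
\]
The gain is increasing in $I$ and does not depend on $r$ or $\eta$. On the support of $u$ we have $2p_i-1=q_i\ge|u_i|$. So in the Poisson model the gain has mean at least $\|u\|_2^2=\beta'$. Hoeffding's inequality and Lemma~\ref{lem:poisson} give
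\[
\P\bigl(\gain(u)\le\beta'/2\bigr)\le2e^{-\beta'/8},
\]
which is less than $1/20$ for large $K$ because $\beta\ge\log K$.

Band $r$ is poor with probability at least $9/10$. In that case Lemma~\ref{lem:cost} with $G=\beta$ and $\delta=140c$ shows that $\cost(u)<\beta'/2$ with probability at least $9/10$. Altogether recovery succeeds with probability at most $1/4$. The law of $\sigma$ does not depend on $\Omega$ or $I$. Hence for every mask of size $m$ there is a fixed $\sigma$ for which recovery succeeds with probability at most $1/4$. This proves~(b).
\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

We embed the signs of the signal in a vector of independent signs on a larger set. The mean of this vector has squared norm $\beta$ and is handled by golfing. The fluctuation is handled by the least squares certificate, as in~\cite{abb21,ru22}.

We use two known concentration inequalities. The first is the matrix Chernoff inequality~\cite[Section~5]{tr12}.

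\begin{lemma}\label{lem:chernoff}
Let $M$ be a sum of independent positive semidefinite $n\times n$ matrices of norm at most $R$. If $\|\E M\|\le\nu$ and $\lambda\ge e\nu$, then $\P(\|M\|\ge\lambda)\le n(e\nu/\lambda)^{\lambda/R}$. If $\E M=\Id$, then $\P(\lambda_{\min}(M)\le1/2)\le ne^{-1/(8R)}$.
\end{lemma}

The second is Talagrand's inequality, in the form due to Bousquet~\cite{bo02}, applied to the Euclidean norm; see also~\cite[Section~8.9]{fr13}.

\begin{lemma}\label{lem:talagrand}
Let $Y_1,\dots,Y_n$ be independent copies of a complex random vector $Y$ with $\|Y\|_2\le R$, $\E\|Y\|_2^2\le V$ and $\E|\langle f,Y\rangle|^2\le V_*$ for all unit vectors $f$. For $\tau>0$, with probability at least $1-e^{-\tau}$,
\[
\Bigl\|\frac1n\sum_\ell Y_\ell-\E Y\Bigr\|_2\le C_0\left(\sqrt{\frac Vn}+\sqrt{\frac{V_*\tau}n}+\frac{R\tau}n\right),
\]
where $C_0$ is an absolute constant. One may always take $V_*=V$.
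\end{lemma}

Let $X$ be the random matrix that equals $\pi_k^{-1/2}B_k$ with probability $\pi_k$. Then $\E X^*X=\Id$ and $\|Xe_j\|_2^2\le\kappa$, so $\kappa\ge1$. The matrix $A^*A$ is the mean of $m$ independent copies of $X^*X$. Note that $L\ge\log4>1$, and put
\[
\lambda:=2e^2\Lambda+4\kappa L .
\]
In the next two lemmas $J\subseteq[K]$ is a fixed non-empty set with $\|X_J\|^2\le\lambda$ almost surely, and $C$ is a large absolute constant.

\begin{lemma}\label{lem:ls}
If $m\ge C\lambda L$, then with probability at least $1-2Ke^{-4L}$ the matrix $A_J$ is injective and every row of $\Phi:=A_{J^c}^*A_J(A_J^*A_J)^{-1}$ has Euclidean norm at most $1/(16\sqrt L)$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:chernoff}, $\lambda_{\min}(A_J^*A_J)>1/2$ except with probability $Ke^{-4L}$. For $j\notin J$ the vector $Y=X_J^*Xe_j$ is centred, and Lemma~\ref{lem:talagrand} applies with $R=\sqrt{\lambda\kappa}$, $V=\lambda$ and $V_*=\kappa$. With $\tau=4L$, and using $4\kappa L\le\lambda$, it gives
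\[
\|A_J^*Ae_j\|_2\le C_0\left(2\sqrt{\frac\lambda m}+\frac{2\lambda\sqrt L}m\right)\le\frac1{32\sqrt L}.
\]
A union bound over $j$ completes the proof.
\end{proof}

The next lemma is the golfing scheme with repeated trials~\cite{gr11,cp11}. The batch sizes are chosen so that $\lambda$ and $\kappa\beta$ enter additively and with a single logarithm.

\begin{lemma}\label{lem:golf}
Let $s$ be a fixed vector supported on $J$ with $\|s\|_2^2\le\beta$. If $m\ge C(\lambda+\kappa\beta)L$, then with probability at least $1-e^{-4L}$ there is a vector $v^0$ in the range of $A^*$ with $\|s-v^0_J\|_2\le1$ and $\|v^0_{J^c}\|_\infty\le1/4$.
\end{lemma}

\begin{proof}
Extend the $m$ samples to an infinite independent sequence. Let $\rho=\lambda+\kappa\beta$ and $i_0=\lceil\log_4\max\{\beta,1\}\rceil$. Since $\beta\le K$, we have $i_0\le2L$. For $i\le i_0$ set
\[
\tau_i=1+L/i^2,\qquad n_i=\lceil C_1\rho\tau_i\rceil ,
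\]
where $C_1$ is a large absolute constant.

We start with $v^0=0$ and run $i_0$ stages. At the start of stage $i$ the residual $r=s-v^0_J$ satisfies $\|r\|_2\le2^{1-i}\sqrt\beta$. A trial takes the next $n_i$ samples and forms the mean $Z$ of the matrices $X^*X$. It is accepted if
\[
\|r-(Zr)_J\|_2\le\frac12\|r\|_2\qquad\text{and}\qquad\|(Zr)_{J^c}\|_\infty\le\frac1{8i^2}.
\]
We repeat until a trial is accepted, add its $Zr$ to $v^0$ and move to the next stage. The final $v^0$ satisfies both required inequalities, because $\sum_i1/(8i^2)<1/4$. It lies in the range of $A^*$ if at most $m$ samples have been used.

We claim that, given the past, a trial in stage $i$ is rejected with probability at most $e^{-2\tau_i}$. For the first condition, apply Lemma~\ref{lem:talagrand} to $Y=X_J^*Xr$ with $R=\lambda\|r\|_2$, $V=V_*=\lambda\|r\|_2^2$ and $\tau=3\tau_i$. The deviation is at most $C_0(3/\sqrt{C_1}+3/C_1)\|r\|_2\le\|r\|_2/2$.

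For the second condition let $j\notin J$. The scalar $Y=e_j^*X^*Xr$ is centred and satisfies
\[
|Y|\le\sqrt{\kappa\lambda}\,\|r\|_2\le2^{-i}\rho,\qquad\E|Y|^2\le\kappa\|r\|_2^2\le4^{1-i}\rho .
\]
Since $n_i\ge C_1\rho L/i^2$, Lemma~\ref{lem:talagrand} with $\tau=7L$ bounds the deviation by
\[
C_0\left(\frac{8i\,2^{-i}}{\sqrt{C_1}}+\frac{7i^2\,2^{-i}}{C_1}\right),
\]
which is at most $1/(8i^2)$ for all $i$ if $C_1$ is large. As $1\le\tau_i\le2L$, the rejection probability is at most $e^{-3\tau_i}+Ke^{-7L}\le2e^{-3\tau_i}\le e^{-2\tau_i}$, as claimed.

Let $N_i$ be the number of rejected trials in stage $i$. Given the earlier stages, $e^{\tau_iN_i}$ has expectation at most $\sum_{n\ge0}e^{-\tau_in}\le2$. By Markov's inequality,
\[
\P\Bigl(\sum_i\tau_iN_i>6L\Bigr)\le2^{i_0}e^{-6L}\le e^{-4L}.
\]
Moreover $\sum_i\tau_i\le i_0+2L\le4L$. Outside this event the number of samples used is therefore $\sum_in_i(N_i+1)\le20C_1\rho L\le m$.
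\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
By convexity of the $\ell_1$-norm, recovery succeeds if
\begin{equation}\label{nsp}
\Real\sum_{i\in I}\overline{\sigma_i}h_i+\|h_{I^c}\|_1>0\qquad\text{for all }h\in\ker A\setminus\{0\}.
\end{equation}
The left-hand side does not increase when $I$ grows, so for given $A$ and $\sigma$ the failure of~\eqref{nsp} is an increasing event. By Lemma~\ref{lem:poisson} it suffices to bound its probability by $\varepsilon/2$ in the Poisson model.

\emph{A coupling.} Let the signs be fixed. Let $J$ contain each $i$ independently with probability $\min\{2p_i,1\}$. Independently, let $\xi_i\in\{\pm1\}$ be independent with $\P(\xi_i=1)=\max\{p_i,1/2\}$. Then
\[
I=\{i\in J:\xi_i=1\}
\]
follows the Poisson model with weights $p$, and $\E\xi_i=q_i$. For weights up to $1/2$ this is the derandomisation of~\cite{clmw11}. Let $\omega=(\xi_i\sigma_i)_{i\in J}$. Given $J$, this vector has independent entries of modulus one. It agrees with $\sigma$ on $I$, and its mean $s=(q_i\sigma_i)_{i\in J}$ satisfies $\|s\|_2^2\le\beta$.

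\emph{The set $J$.} For each $k$, the matrix $\pi_k^{-1}(B_k)_J(B_k)_J^*$ is a sum of independent positive semidefinite matrices of norm at most $\kappa$, and its expectation has norm at most $2\Lambda$. The dimensions of these matrices add up to $K$. By Lemma~\ref{lem:chernoff} and a union bound, $J$ satisfies $\|X_J\|^2\le\lambda$ for all values of $X$, except with probability $Ke^{-4L}$. Fix such a $J$. We may assume that it is non-empty, since otherwise~\eqref{nsp} is trivial.

\emph{The certificate.} Fix $A$ for which the conclusions of Lemmas~\ref{lem:ls} and~\ref{lem:golf} hold. These do not involve $\xi$. Define
\[
v=v^0+A^*A_J(A_J^*A_J)^{-1}(\omega-v^0_J).
\]
This vector lies in the range of $A^*$ and satisfies
\[
v_J=\omega,\qquad v_{J^c}=v^0_{J^c}+\Phi(s-v^0_J)+\Phi(\omega-s).
\]
By Hoeffding's inequality, the real and imaginary parts of all entries of $\Phi(\omega-s)$ are at most $1/4$ in modulus, except with probability $4Ke^{-8L}$. In that case $\|v_{J^c}\|_\infty\le1/4+1/16+1/2<1$.

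Now let $h\in\ker A\setminus\{0\}$. Then $h$ is orthogonal to $v$, and $h_{J^c}\ne0$ because $A_J$ is injective. Since $v=\sigma$ on $I$, $|v_i|\le1$ on $J\setminus I$ and $|v_i|<1$ outside $J$,
\[
\Real\sum_{i\in I}\overline{\sigma_i}h_i=-\Real\sum_{i\notin I}\overline{v_i}h_i>-\|h_{I^c}\|_1 .
\]
This is~\eqref{nsp}. The failure probabilities add up to at most $8Ke^{-4L}=8\varepsilon e^{-3L}\le\varepsilon/8$.

For random signs the same argument applies with $J=I$, $\omega=\sigma_I$ and $s=v^0=0$. Lemma~\ref{lem:golf} is then not needed, and $m\ge C\lambda L$ suffices.
\end{proof}

\begin{remark}\label{rem:modified}
Suppose that we minimise $\|z_{T^c}\|_1$, where $T=\{i:p_i>1/2\}$. The sufficient condition is then~\eqref{nsp} with the indices in $T$ left out of both sums, and its failure is still increasing in $I$. In the coupling above $T\subseteq J$ always holds. We set $\omega_i=0$ for $i\in T$, so that $\omega$ is centred, and take $s=v^0=0$. The same proof gives recovery for fixed signs as soon as $m\ge C\lambda L$.
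\end{remark}

\end{document}
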